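# Shifted Barrier Methods with a Prescribed Condition Number for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted barrier methods were proposed to avoid the ill-conditioning of interior methods. We study how many Newton steps this costs. For any $K\ge4$ we define a shifted barrier method in which every Newton system has a diagonal Hessian with condition number at most $K$. It applies to every linear program that has a solution, however degenerate.

From any starting point within a known distance $R$ of an optimal primal-dual pair, the method reaches residual $\epsilon R$ in $O\big((\sqrt n+1/(\epsilon\sqrt K))\log(n/\epsilon)\big)$ steps. Given a bound $\chi$ on the condition measure $\bar\chi$ of the constraint matrix, a restarted version reaches relative backward error $\epsilon$ in $\sqrt n+\chi/\sqrt K$ steps, up to factors polylogarithmic in $n$, $\chi$ and $1/\epsilon$. The cost of good conditioning is thus added to the usual $\sqrt n$, rather than multiplied by it.

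We also give lower bounds for deterministic methods that access the matrix only through Newton systems solved to inverse-polynomial accuracy. Up to logarithms, the term $1/(\epsilon\sqrt K)$ is necessary when $1/\epsilon\le n$. The term $\chi/\sqrt K$ is necessary when $\chi\le\min\{n,1/\epsilon\}$ and the method treats the variables symmetrically.

## 1. Introduction

Take a linear program in the standard form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{LP}$$

where $A$ is $m\times n$ of rank $m$, with $0<m<n$. We assume that LP has a solution. A barrier method spends almost all of its effort on *Newton systems*

$$Hp+A^T\pi=f,\qquad Ap=0, \tag{1.1}$$

in which $H$ is positive and diagonal. For the logarithmic barrier, some entries of $H$ typically tend to zero and others to infinity. On degenerate problems this ill-conditioning can pass to the reduced Hessian or to the normal matrix $AH^{-1}A^T$.

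Gill, Murray, Saunders and Wright [GMSW87] proposed to remove the difficulty by using barrier terms $-w_j\ln(x_j+s_j)$ with adjustable weights and shifts. Their bounds on the condition number (Theorems 4.1 and 4.2 of that report) assume nondegeneracy. They defer the degenerate case and do not estimate the number of Newton steps. This leaves a basic question. Can all Newton systems be kept well conditioned, on every linear program, without losing the efficiency of an interior method?

Several lines of work bear on this question. Polyak [Pol92] developed the closely related modified barrier method, and Powell [Pow95] analyzed its convergence on degenerate linear programs. Freund [Fre91] proved polynomial bounds for a method whose shifts tend to zero. Shifts on both primal and dual bounds appear in [GZ24] and [RAB26].

The closest work concerns regularized interior methods [ST96]. Friedlander and Orban [FO12] take one Newton step for each update of a proximal center and prove global convergence. Pougkakiotis and Gondzio [PG21] obtain a polynomial bound, with regularization that vanishes with the barrier parameter. Cipolla and Gondzio [CG23] keep the regularization fixed and run an interior method inside each iteration of the proximal point method [Roc76]. Their outer rate involves an error-bound constant that depends on $b$ and $c$. See also [Lau26].

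Other results depend on the matrix alone, through the measure $\bar\chi$ of Stewart [Ste89] and Vavasis and Ye [VY96], or through related measures. Monteiro, O'Neal and Tsuchiya [MOT04] bound the condition number of the normal matrix after preconditioning with a basis that changes as the iterations proceed. Dadush, Natura and Végh [DNV20] reduce LP to $O(mn)$ approximate solves of accuracy $(n\bar\chi)^{-O(1)}$, together with further linear algebra. Cole, Hertrich, Tao and Végh [CHTV23] give a first-order method whose iteration count is cubic in a circuit imbalance measure and polynomial in the dimensions.

Here the user prescribes a bound $K\ge4$ on $\operatorname{cond}(H)$, and we count Newton steps. If an interior method is simply nested inside a proximal method, the two iteration counts multiply. We show that they can be made to add. To our knowledge, no such bound has been published.

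- From any point within a known distance $R$ of an optimal pair, residual $\epsilon R$ is reached in
$$O\Big(\Big(\sqrt n+\frac1{\epsilon\sqrt K}\Big)\log\frac n\epsilon\Big) \tag{1.2}$$
steps (Theorem 3.3).
- Given $\chi\ge\bar\chi$, relative backward error $\epsilon$ is reached in
$$O\Big(N^2\Big(\sqrt n+\frac{N\chi}{\sqrt K}\Big)\log(n\chi N)\Big),\qquad N=\lceil\log_2(2/\epsilon)\rceil, \tag{1.3}$$
steps (Theorem 4.1). The choice $K=\max\{4,\chi^2/n\}$ gives $\sqrt n$ steps up to logarithms, with a condition number independent of $b$, $c$ and $\epsilon$.
- Up to logarithms, the terms involving $K$ cannot be improved by deterministic methods that see $A$ only through Newton systems solved to inverse-polynomial accuracy (Theorem 5.1). For (1.2) this holds when $1/\epsilon\le n$. For (1.3) it holds when $\chi\le\min\{n,1/\epsilon\}$ and the method treats the variables symmetrically.

In particular, for such symmetric methods on totally unimodular problems with $\epsilon=1/n$, a condition number of about $n$ is both sufficient and necessary for about $\sqrt n$ steps. We do not show that the term $\sqrt n$ itself is necessary. Errors in solving (1.1) are allowed, but all other arithmetic is taken to be exact.

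Section 2 defines the subproblems, the shifts and the Newton iteration. Section 3 contains the main estimate, which is that the average steplength is at least $1/17$, and treats both exact and approximate solves. Section 4 derives (1.3), and Section 5 gives the lower bounds.

### 1.1. Notation and background

Norms are Euclidean, and $\|p\|_H^2=p^THp$. Products, quotients and minima of vectors are componentwise, and $e$ is a vector of ones.

The right-hand side is given as $b=Ad$, and we write $\mathrm{LP}(d,c)$ when the data vary. Let $W$ be the null space of $A$, and let $P$ be the orthogonal projector onto $W^\perp$. The *residual* of a pair $(x,z)$ is

$$\xi(x,z)=P(x-d)+(I-P)(z-c).$$

It vanishes exactly when $Ax=b$ and $z=c-A^T\pi$ for some $\pi$. For any vector $h$,

$$\xi(x+h,z+h)=\xi(x,z)+h. \tag{1.4}$$

A pair is *complementary* if $x\ge0$, $z\ge0$ and $x^Tz=0$. It is an *$\epsilon$-solution* if also $\|\xi\|\le\epsilon$, and an *optimal pair* if $\xi=0$. An $\epsilon$-solution is an optimal pair for $\mathrm{LP}(d+P\xi,\,c+(I-P)\xi)$, so $\epsilon$ is a backward error.

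For any pair we put $y=x+z$. Let $(x^*,z^*)$ be optimal and let $\xi=\xi(x,z)$. Then $x-x^*-\xi\in W$ and $z-z^*-\xi\in W^\perp$, so

$$(x-x^*)^T(z-z^*)=\xi^T(y-y^*)-\|\xi\|^2. \tag{1.5}$$

We record the solution of (1.1) as $(p,q)$, where $q=A^T\pi$. Since $p^Tq=0$,

$$\|p\|_H^2+\|q\|_{H^{-1}}^2=\|f\|_{H^{-1}}^2. \tag{1.6}$$

A pair $(\hat p,\hat q)$ is an *$\eta$-accurate* solution if

$$H\hat p+\hat q=f\quad\text{and}\quad\|\hat p-p\|_H\le\eta\|f\|_{H^{-1}}.$$

If $\operatorname{cond}(H)\le K$, the reduced Hessian in an orthonormal basis of $W$ has condition number at most $K$. Also $\operatorname{cond}(AH^{-1}A^T)\le K\operatorname{cond}(AA^T)$.

Finally, $\bar\chi=\max_B\|A_B^{-1}A\|$, where $B$ ranges over the bases of $A$. If $A_B^{-1}A=(I\ \ T)$, then $W^\perp$ is the null space of $(-T^T\ \ I)$, which has the same norm. Hence $W$ and $W^\perp$ have the same value of $\bar\chi$. For totally unimodular $A$ the entries of $T$ are $0$ or $\pm1$, so $\bar\chi\le n$.

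## 2. A Barrier Method with Elastic Shifts

### 2.1. Properties of the subproblem

For a fixed vector $s$, the conditions

$$\xi(x,z)=0,\qquad (x+s)(z+s)=\mu e,\qquad x+s>0 \tag{2.1}$$

characterize the minimizer of $(c+s)^Tx-\mu\sum_j\ln(x_j+s_j)$ subject to $Ax=b$. This is a shifted barrier subproblem in which the dual bounds are shifted too. Its Hessian may still be badly conditioned. We therefore make the shift *elastic*, by setting

$$s=\hat s+\delta(x+z)$$

for a fixed vector $\hat s$ and a scalar $\delta>0$.

Put $u=x+s$ and $v=z+s$. Then

$$(1+2\delta)x=(1+\delta)u-\delta v-\hat s,\qquad (1+2\delta)z=(1+\delta)v-\delta u-\hat s.$$

Along the curve $u_jv_j=\mu$, the variable $x_j$ ranges over the whole real line and $z_j$ is a decreasing function of it. Write this function as $z_j=-\phi_j'(x_j)$. With elastic shifts, (2.1) characterizes the minimizer of $c^Tx+\sum_j\phi_j(x_j)$ subject to $Ax=b$. Differentiation shows that its Hessian is

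$$H=\operatorname{diag}\Big(\frac{v_j+\delta(u_j+v_j)}{u_j+\delta(u_j+v_j)}\Big). \tag{2.2}$$

**Lemma 2.1.** *(Bounded condition of the subproblem.) If $0<\delta\le1$ and $u,v>0$, the diagonal entries of (2.2) lie between $\delta/2$ and $2/\delta$. Hence $\operatorname{cond}(H)\le4/\delta^2$.*

**Proof.** The numerator and denominator both lie between $\delta(u_j+v_j)$ and $2(u_j+v_j)$. ∎

### 2.2. Definition of the shifts

The input consists of a pair $(x^0,z^0)$, a length $D>0$, a tolerance $\nu\in(0,\frac12]$ and the bound $K\ge4$. Define

$$\delta=\max\Big\{\frac2{\sqrt K},\,2\nu\Big\},\qquad \gamma=\frac\nu\delta,\qquad \theta=\min\Big\{\gamma,\ \frac1{2\sqrt{n+1}}\Big\},\qquad \mu_0=16nD^2. \tag{2.3}$$

Then $\delta\le1$, $4/\delta^2\le K$ and $\nu\le\gamma\le\frac12$.

Let $a_j$ be the larger root of $(x^0_j+a_j)(z^0_j+a_j)=\mu_0$, so that both factors are positive. The method maintains $x$, $z$, a vector $r$ and scalars $t$ and $\mu$. These determine

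$$s=\nu(y-y^0)+ta+r,\qquad u=x+s,\qquad v=z+s,\qquad \rho=\mu_0-a^T(y-y^0). \tag{2.4}$$

We write $U=(u,t)$ and $V=(v,\rho)$, which lie in $\mathbb R^{n+1}$. Initially $t=1$ and $r=0$, so $UV=\mu_0e$.

The three parts of the shift have different purposes.

- The term $\nu(y-y^0)$ is a Tikhonov regularization centered at the starting point.
- The term $ta$ makes the starting point central. The pair $(t,\rho)$ adapts the artificial variable of Kojima, Mizuno and Yoshise [KMY89]; compare also [Fre91].
- The term $r$ is what remains from the elastic response of earlier steps.

### 2.3. The Newton iteration

We take one Newton step on each subproblem and then redefine $\hat s$. A direction $(\Delta x,\Delta z,\Delta t)$ determines

$$\Delta y=\Delta x+\Delta z,\qquad \Delta s=\delta\Delta y-r+a\Delta t,$$

$$\Delta U=(\Delta x+\Delta s,\ \Delta t),\qquad \Delta V=(\Delta z+\Delta s,\ -a^T\Delta y).$$

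The *Newton direction* satisfies $\Delta x\in W$, $\Delta z\in W^\perp$ and

$$V\Delta U+U\Delta V=g,\qquad\text{where}\quad g=(1-\theta)\mu e-UV. \tag{2.5}$$

Let $\hat g$ consist of the first $n$ entries of $g$. With $H$ as in (2.2), the first $n$ equations of (2.5) become

$$H\Delta x+\Delta z=f-\Delta t\,f',\qquad f=\frac{\hat g+(u+v)r}{u+\delta(u+v)},\qquad f'=\frac{(u+v)a}{u+\delta(u+v)}. \tag{2.6}$$

Let $(p,q)$ and $(p',q')$ solve (1.1) with right-hand sides $f$ and $f'$. Then (2.5) is satisfied by

$$\Delta t=\frac{g_{n+1}+t\,a^T(p+q)}{\rho+t\,a^T(p'+q')},\qquad \Delta x=p-\Delta t\,p',\qquad \Delta z=q-\Delta t\,q'. \tag{2.7}$$

**Lemma 2.2.** *If $U,V>0$, the denominator in (2.7) is at least $\rho$.*

**Proof.** The equation $Hp'+q'=f'$ gives $a=(vp'+uq')/(u+v)+\delta(p'+q')$. Therefore

$$a^T(p'+q')=\sum_j\frac{v_j(p'_j)^2+u_j(q'_j)^2}{u_j+v_j}+p'^Tq'+\delta\|p'+q'\|^2\ge0,$$

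because $p'^Tq'=0$. ∎

**Algorithm ES** (Elastic shifts)

> $x\leftarrow x^0$; $z\leftarrow z^0$; $r\leftarrow0$; $t\leftarrow1$; $\mu\leftarrow\mu_0$;
>
> **while** $\mu>\mu_0\,(\theta\nu^2/(64n))^2$ **do**
>
> $\quad$ compute $(\Delta x,\Delta z,\Delta t)$ from (2.6) and (2.7);
>
> $\quad\omega\leftarrow\|\Delta U\Delta V\|/\mu$; $\ \alpha\leftarrow1/\max\{1,4\omega\}$;
>
> $\quad(x,z,t)\leftarrow(x,z,t)+\alpha(\Delta x,\Delta z,\Delta t)$;
>
> $\quad r\leftarrow(1-\alpha)r+\alpha(\delta-\nu)\Delta y$; $\ \mu\leftarrow(1-\alpha\theta)\mu$;
>
> **end while**
>
> **return** $\big(u-\min\{u,v\},\ v-\min\{u,v\}\big)$.

By (2.4), a step changes $s$, $U$ and $V$ by $\alpha\Delta s$, $\alpha\Delta U$ and $\alpha\Delta V$. It requires two solves of (1.1) with the same matrix and $O(n)$ other operations.

## 3. Convergence of the Method

To cover exact and approximate solves together, we call a direction *admissible* if it satisfies (2.5) and $\Delta x^T\Delta z\ge-\mu$. The Newton direction is admissible. A superscript $+$ marks a quantity after a step.

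### 3.1. The average steplength

The first lemma is a standard primal-dual estimate.

**Lemma 3.1.** *(Centrality.) If all directions are admissible, every iterate satisfies $U,V>0$ and $\|UV-\mu e\|\le\mu/2$. Every direction satisfies*

$$\Delta U^T\Delta V\le\mu(1-\omega). \tag{3.1}$$

**Proof.** The claims about the iterates hold initially. If they hold before a step, (2.5) gives

$$U^+V^+-\mu^+e=(1-\alpha)(UV-\mu e)+\alpha^2\Delta U\Delta V.$$

Since $\alpha\omega\le\frac14$ and $\theta\le\frac12$, this vector has norm at most $(1-\alpha)\mu/2+\alpha\mu/4\le\mu^+/2$. The same estimate holds for every shorter step. No entry of $U$ or $V$ can therefore pass through zero.

Next, $\|g\|\le\mu/2+\theta\mu\sqrt{n+1}\le\mu$. By (2.5),

$$\Delta U_j\Delta V_j\le \frac{g_j^2}{4U_jV_j}\le \frac{g_j^2}{2\mu}.$$

The positive entries of $\Delta U\Delta V$ thus sum to at most $\mu/2$. Hence $\Delta U^T\Delta V\le\mu-\|\Delta U\Delta V\|_1\le\mu-\omega\mu$. ∎

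An individual step may be very short. By (3.1), however, a very short step makes $\Delta U^T\Delta V$ negative, and we shall see that this reduces $\|r\|^2$. Only a limited amount can be added to $\|r\|^2$ per unit of steplength, so such steps cannot be too frequent.

**Theorem 3.1.** *(Average steplength.) Suppose that the first $k$ directions are admissible, with steplengths $\alpha_1,\dots,\alpha_k$. Then*

$$\alpha_1+\dots+\alpha_k\ge k/17,$$

*and after these steps*

$$\mu\le\mu_0\exp(-\theta k/17),\qquad \|r\|^2\le\frac4\theta\sqrt{\mu\mu_0}. \tag{3.2}$$

**Proof.** In the product $\Delta U^T\Delta V$, the two terms $\Delta t\,a^T\Delta y$ cancel, leaving

$$\Delta U^T\Delta V=\Delta x^T\Delta z+(\delta\Delta y-r)^T\Delta y+\|\Delta s\|^2.$$

Put $w=\delta\Delta y$. Admissibility and (3.1) give $(w-r)^Tw\le\delta\mu(2-\omega)$. Consequently

$$\|w\|^2\le\|r\|^2+2(w-r)^Tw\le\|r\|^2+2\delta\mu(2-\omega).$$

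The vector $r^+=(1-\alpha)r+\alpha(1-\gamma)w$ is a convex combination of $r$, $w$ and $0$. Therefore

$$\|r^+\|^2\le(1-\alpha\gamma)\|r\|^2+2\alpha(1-\gamma)\delta\mu(2-\omega).$$

Define $\Phi=\|r\|^2/(\delta\mu)$, and divide the last inequality by $\delta\mu^+=\delta\mu(1-\alpha\theta)$. Since $\theta\le\gamma\le\frac12$, we have

$$\frac{1-\alpha\gamma}{1-\alpha\theta}\le1,\qquad \frac12\le\frac{1-\gamma}{1-\alpha\theta}\le1.$$

It follows that

$$\Phi^+\le\Phi+4\alpha-\alpha\omega. \tag{3.3}$$

Let $S=\alpha_1+\dots+\alpha_k$. The quantity $\Phi$ starts at zero and is nonnegative, so $\sum_i\alpha_i\omega_i\le4S$. A step with $\alpha<1$ has $\alpha\omega=\frac14$, so there are at most $16S$ such steps. There are at most $S$ unit steps. Thus $k\le17S$.

The update for $\mu$ gives $\mu\le\mu_0\exp(-\theta S)$, which proves the first part of (3.2). Summing (3.3) also gives $\Phi\le4S\le(4/\theta)\ln(\mu_0/\mu)$. The second part follows from $\delta\le1$ and $\ln(\mu_0/\mu)\le\sqrt{\mu_0/\mu}$. ∎

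### 3.2. Accuracy of the final iterate

**Theorem 3.2.** *(Convergence of Algorithm ES.) Suppose that $\|x^0-x^*\|+\|z^0-z^*\|\le D$ for an optimal pair $(x^*,z^*)$. Suppose that every direction is admissible and every iterate has $\|\xi(x,z)\|\le\nu D$. Then the algorithm stops after at most*

$$1+\frac{34}\theta\ln\frac{64n}{\theta\nu^2}$$

*steps and returns a $9\nu D$-solution. The two returned vectors lie within $9D$ of $x^*$ and $z^*$ respectively.*

The assumptions on directions and iterates hold automatically if $\xi(x^0,z^0)=0$ and the systems are solved exactly.

**Proof.** The number of steps follows from (3.2).

We have $\|\min\{x^0,z^0\}\|\le D$, because $\min\{x^*,z^*\}=0$. Also $0<a+\min\{x^0,z^0\}\le\sqrt{\mu_0}\,e$. Hence $\|a\|\le5nD$, and

$$\rho^*\equiv\mu_0-a^T(y^*-y^0)\ge11nD^2\ge2D\|a\|. \tag{3.4}$$

At any iterate,

$$(u-x^*)^T(v-z^*)+t(\rho-\rho^*)=(x-x^*)^T(z-z^*)+(s-ta)^T(y-y^*)+\|s\|^2.$$

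The left side is at most $U^TV-t\rho^*$. On the right we use (1.5) and

$$s-ta=\nu(y-y^*)+\nu(y^*-y^0)+r.$$

With $Y=\|y-y^*\|$, this gives

$$\nu Y^2-(2\nu D+\|r\|)Y+t\rho^*\le U^TV+\nu^2D^2. \tag{3.5}$$

At termination, (3.2) gives $\|r\|\le\nu D$. Lemma 3.1 and $(n+1)\theta^2\le\frac14$ give $U^TV\le\frac32(n+1)\mu\le\nu^2D^2$. Since $\nu\le\frac12$, (3.5) implies

$$(Y-\tfrac32D)^2+t\rho^*/\nu\le\tfrac{13}4D^2.$$

Thus $Y\le3.31D$, and (3.4) gives $t\|a\|\le1.63\nu D$. Therefore

$$\|s\|\le\nu(Y+D)+t\|a\|+\|r\|\le7\nu D.$$

The returned pair is complementary and equals $(x+h,z+h)$, where $h=s-\min\{u,v\}$. As $\|\min\{u,v\}\|^2\le u^Tv\le\nu^2D^2$, we have $\|h\|\le8\nu D$. By (1.4) its residual is at most $9\nu D$.

Finally, the orthogonal vectors $x-x^*-\xi$ and $z-z^*-\xi$ have sum $y-y^*-2\xi$. Hence $\|x+h-x^*\|\le Y+3\nu D+8\nu D\le9D$, and likewise for $z$. ∎

### 3.3. Approximate solution of the Newton systems

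**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that $\|x^0-x^*\|+\|z^0-z^*\|\le D$ for an optimal pair, and that $\|\xi(x^0,z^0)\|\le\nu D/2$. If (2.7) is evaluated with $\eta$-accurate solutions, where $\eta\le(\nu/n)^{C_0}$, then the assumptions of Theorem 3.2 hold.*

**Proof.** The algorithm is homogeneous in $(x^0,z^0,d,c,D)$, so we may take $D=1$. Call a quantity *moderate* if its norm is at most a fixed absolute power of $n/\nu\ge4$.

Assume inductively that all previous directions were admissible, that the current residual is at most $\nu$, and that the algorithm has not stopped. By Lemma 3.1, Theorem 3.1 and the stopping rule, the following are moderate: the number of previous steps, $1/\theta$, $1/\delta$, $\mu$, $1/\mu$, $a$, $r$, $g$ and $U^TV$. Minimizing the left side of (3.5) over $Y$ gives

$$t\rho^*\le U^TV+\nu^2+\frac{(2\nu+\|r\|)^2}{4\nu}.$$

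By (3.4), $t$ is moderate. So is $1/\rho\le2t/\mu$. Since $u_j+v_j\ge\sqrt{2\mu}$, we have

$$|f_j|\le\frac{|g_j|}{\delta\sqrt{2\mu}}+\frac{|r_j|}\delta,\qquad |f'_j|\le\frac{|a_j|}\delta,$$

and these are moderate too. None of the powers involved depends on the iteration or on $C_0$.

By Lemma 2.1 and (1.6), the exact vectors $p,q,p',q'$ are moderate, and their errors are at most $\eta$ times a moderate quantity. For large $C_0$, Lemma 2.2 shows that the computed denominator in (2.7) is at least $\rho/2$. Hence the exact direction is moderate, and the computed direction differs from it by at most $\eta$ times a moderate quantity.

The computed direction satisfies (2.5) exactly, because an $\eta$-accurate solution satisfies $H\hat p+\hat q=f$ exactly. The exact direction has $\Delta x^T\Delta z=0$ and leaves $\xi$ unchanged. For the computed direction, $|\Delta x^T\Delta z|$ and the total change in $\xi$ over all steps so far are therefore at most $\eta$ times a moderate quantity. For large $C_0$ they are at most $\mu$ and $\nu/2$ respectively. This completes the induction. ∎

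### 3.4. Arbitrary initial values

**Theorem 3.3.** *(Convergence from any starting point.) Let $K\ge4$ and $0<\epsilon\le1$. Let $\bar x$, $\bar z$ and $R>0$ be given, with $\|\bar x-x^*\|+\|\bar z-z^*\|\le R$ for some optimal pair. Then an $\epsilon R$-solution can be computed using*

$$O\Big(\Big(\sqrt n+\frac1{\epsilon\sqrt K}\Big)\log\frac n\epsilon\Big)$$

*Newton systems with $\operatorname{cond}(H)\le K$, and $O(n)$ other operations per system. The returned vectors lie within $19R$ of $\bar x$ and $\bar z$. It suffices that the solves be $\eta$-accurate with*

$$\eta\le\Big(\frac\epsilon n\Big)^{C}\frac R{R+\|\bar x-d\|+\|\bar z-c\|},$$

*where $C$ is an absolute constant.*

**Proof.** Put $D=2R$ and $\nu=\epsilon/18$. Solve (1.1) with $H=I$ and $f=\bar x-d$, and set $x^0=d+p$. Solve it again with $f=\bar z-c$, and set $z^0=c+q$.

With exact solves these are the projections of $\bar x$ and $\bar z$ onto $d+W$ and $c+W^\perp$. They are therefore no farther from $x^*$ and $z^*$. For large $C$, the two errors sum to at most $\nu R=\nu D/2$, and Lemma 3.2 applies.

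The result now follows from Theorem 3.2 and Lemma 2.1, since $1/\theta=O(\sqrt n+1/(\epsilon\sqrt K))$. ∎

Restarting gives linear convergence under an error bound, as it does for first-order methods [AHLL23].

**Corollary 3.1.** *(Warm starts.) Suppose that $\lambda\ge1$ is known and that, for each $\epsilon\le\epsilon_0$, every $\epsilon$-solution satisfies $\|x-x^*\|+\|z-z^*\|\le\lambda\epsilon$ for some optimal pair. Starting from any $\epsilon_0$-solution, each halving of the residual bound takes $O((\sqrt n+\lambda/\sqrt K)\log(n\lambda))$ exactly solved systems with $\operatorname{cond}(H)\le K$.*

**Proof.** Given an $\epsilon$-solution, apply Theorem 3.3 with $R=\lambda\epsilon$ and tolerance $1/(2\lambda)$. ∎

## 4. Bounds That Depend Only on the Constraint Matrix

For fixed $A$, the constant $\lambda$ of Corollary 3.1 can be arbitrarily large on nearly degenerate problems. A small change in $c$ may move $x^*$ a long way, and a small change in $b$ may do the same to $z^*$. In contrast, the dependence of $x^*$ on $b$, and of $z^*$ on $c$, is controlled by $A$ alone. We exploit this by taking the primal and dual starting vectors from *different* earlier solutions.

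The following lemma is a form of the sensitivity theorems in [CGST86, MS87]. Nested refinement of the right-hand side and the cost goes back to Tardos [Tar86] and to double scaling for network flows [AGOT92]; see also [DNV20, CHTV23].

**Lemma 4.1.** *Let $(x,z)$ and $(x',z')$ be complementary pairs. Then $\mathrm{LP}(x',z)$ has an optimal pair $(\tilde x,\tilde z)$ such that*

$$\|\tilde x-x\|\le\bar\chi\,\|P(x'-x)\|,\qquad \|\tilde z-z'\|\le\bar\chi\,\|(I-P)(z-z')\|.$$

**Proof.** The vectors $x'$ and $z$ are primal and dual feasible for this problem, so it has a primal solution $x''$. Choose a closed orthant containing $x''-x$, and intersect it with $\{p: Ap=A(x'-x)\}$. This polyhedron is pointed. Hence $x''-x=p+h$, where $p$ is a convex combination of its vertices and $h\in W$ lies in the same orthant.

Each vertex is supported on a basis $B$, where it equals $A_B^{-1}AP(x'-x)$. Thus $\|p\|\le\bar\chi\|P(x'-x)\|$.

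Both $x+p$ and $x+h$ lie componentwise between $x$ and $x''$, so both are nonnegative. In particular $z^Th=z^T(x+h)\ge0$. It follows that $\tilde x=x+p=x''-h$ is optimal.

The dual problem is to minimize $x'^T\tilde z$ over nonnegative $\tilde z\in z+W^\perp$. The same argument applies to it, with $z'$ in place of $x$. ∎

**Theorem 4.1.** *(Complexity with a prescribed condition number.) Let $K\ge4$, $0<\epsilon\le1$ and $\chi\ge\bar\chi$ be given. Scale the data so that $\|d\|\le1$ and $\|c\|\le1$, and put $N=\lceil\log_2(2/\epsilon)\rceil$. If LP has a solution, an $\epsilon$-solution can be computed using*

$$O\Big(N^2\Big(\sqrt n+\frac{N\chi}{\sqrt K}\Big)\log(n\chi N)\Big)$$

*Newton systems with $\operatorname{cond}(H)\le K$, and $O(n)$ other operations per system. It suffices that the solves be $\eta$-accurate with $\eta\le(\epsilon/(n\chi))^{C'}$, where $C'$ is an absolute constant.*

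**Proof.** For $1\le i,j\le N$ we construct complementary pairs $(x^{ij},z^{ij})$ with

$$\|P(x^{ij}-d)\|\le\frac jN\,2^{-i},\qquad \|(I-P)(z^{ij}-c)\|\le\frac iN\,2^{-j}. \tag{4.1}$$

The pair with $i=j=N$ is then an $\epsilon$-solution.

Let $(x^*,z^*)$ be an optimal pair for LP. On the border of the table put

$$(x^{0j},z^{0j})=(0,z^*),\qquad (x^{i0},z^{i0})=(x^*,0).$$

These pairs are complementary. The vectors $x^*$ and $z^*$ will be used only as problem data, where they are equivalent to $d$ and $c$. The algorithm uses $d$ and $c$ in their place.

Fill the table row by row. For entry $(i,j)$, consider the problem and starting point

$$\mathrm{LP}\big(2^{i-1}x^{i,j-1},\ 2^{j-1}z^{i-1,j}\big),\qquad (\bar x,\bar z)=\big(2^{i-1}x^{i-1,j},\ 2^{j-1}z^{i,j-1}\big).$$

By (4.1), or by the normalization of the data on the border,

$$2^{i-1}\|P(x^{i,j-1}-x^{i-1,j})\|\le2^{i-1}(2^{-i}+2^{1-i})=\tfrac32.$$

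The same bound holds for the dual vectors. Apply Lemma 4.1 to the scaled pairs in positions $(i-1,j)$ and $(i,j-1)$. It shows that Theorem 3.3 may be used with $R=3\chi$.

Use the tolerance $1/(6\chi N)$, so that the resulting residual is at most $1/(2N)$. Multiply the returned vectors by $2^{1-i}$ and $2^{1-j}$ to obtain $x^{ij}$ and $z^{ij}$. Then

$$\|P(x^{ij}-x^{i,j-1})\|\le2^{-i}/N,\qquad \|(I-P)(z^{ij}-z^{i-1,j})\|\le2^{-j}/N,$$

which proves (4.1) by induction. There are $N^2$ applications of Theorem 3.3, and this gives the stated count.

It remains to check the accuracy required of the solves. Theorem 3.3 gives $\|x^{ij}-x^{i-1,j}\|\le57\chi2^{1-i}$, so $\|x^{ij}\|\le114\chi$. The same holds for $z^{ij}$. All scaled data and starting vectors thus have norm $O(\chi/\epsilon)$. Since $N\le2/\epsilon$, the condition on $\eta$ in Theorem 3.3 holds for large $C'$. ∎

With exact solves, a bound on $\bar\chi$ need not be known in advance. Theorem 3.1 does not require $D$ to be a valid distance bound, so a run with too small a value of $\chi$ still ends within its allotted number of steps. One may therefore try $\chi=2,4,8,\dots$ and test the final residual.

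## 5. Lower Bounds

We consider deterministic methods that are given $n$, $d$, $c$ and any fixed bounds such as $R$ and $\chi$. They learn about $A$ only by submitting pairs $(H,f)$ with $\operatorname{cond}(H)\le K$. Each reply is an $\eta$-accurate solution $(\hat p,\hat q)$ of (1.1), and the method must succeed for all valid replies. Weights, shifts, steplengths and all other computations are unrestricted.

A method is *symmetric* if it cannot distinguish variables by their labels. Precisely, whenever two indices have equal entries in $d$, in $c$ and in all replies so far, they must receive equal entries in the next $H$ and $f$, and in the output. The methods of Sections 3 and 4 are symmetric, since outside the solves they use only componentwise operations and common scalars.

The proof below uses the adversary argument of Nemirovsky [Nem92] for linear equations. The symmetry argument is in the spirit of Angluin [Ang80].

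**Theorem 5.1.** *(The cost of good conditioning.) Let $k\ge2$, $n\ge8k$, $K\ge1$ and $0<\eta\le\frac12$. Suppose that a method always uses fewer than*

$$\frac{k-1}{8\sqrt K\,\ln(2/\eta)}$$

*systems.*

*(a) There are a problem and valid replies for which the output is not a $1/(5k)$-solution. The problem has $\|d\|\le1$, $c=0$ and an optimal pair with $\|x^*\|+\|z^*\|=1$.*

*(b) If the method is symmetric, the matrix in (a) can be taken to be totally unimodular, with $\bar\chi\le5k$.*

**Proof.** We take $n=8k$. For larger $n$, append zero columns and zero data.

For orthonormal vectors $w_1,\dots,w_k\in\mathbb R^{2k}$ with $w_1=e_1$, define

$$M=\sum_{j=1}^kw_jw_j^T-\sum_{j=1}^{k-1}w_{j+1}w_j^T,\qquad A=\begin{pmatrix}M&-M&I&0\\-M&M&0&I\end{pmatrix},$$

and put $d=(0,0,w_1,-w_1)/\sqrt k$ and $c=0$. Since $\|M\|\le2$, the eigenvalues of $AA^T$ lie in $[1,17]$.

The unit vector $\bar w=(w_1+\dots+w_k)/\sqrt k$ satisfies $M\bar w=w_1/\sqrt k$ and $M^T\bar w=w_k/\sqrt k$. Its positive and negative parts give an optimal pair $x^*=(\bar w_+,\bar w_-,0,0)$, $z^*=0$, with $\|x^*\|=1$.

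*A condition for failure.* Let $x=(x_1,x_2,x_3,x_4)\ge0$ satisfy

$$w_k^T(x_1-x_2)=0. \tag{5.1}$$

Put $h=M(x_1-x_2)-w_1/\sqrt k$. Then $\bar w^Th=-1/k$, so $\|h\|\ge1/k$. Moreover $A(x-d)=(h+x_3,\,-h+x_4)$, which has norm at least $\|h\|$ because $x_3,x_4\ge0$. Thus

$$\|P(x-d)\|\ge\frac1{k\sqrt{17}}>\frac1{5k}.$$

It is therefore enough to make the output satisfy (5.1).

*The replies.* Answer each query by applying

$$\ell=\big\lceil\tfrac12\sqrt{17K}\ln(2/\eta)\big\rceil$$

conjugate-gradient iterations, started from zero, to $AH^{-1}A^T\pi=AH^{-1}f$. Return $\hat q=A^T\hat\pi$ and $\hat p=H^{-1}(f-\hat q)$. The matrix has condition number at most $17K$. The standard conjugate-gradient bound and (1.6) give

$$\|\hat p-p\|_H=\|\hat q-q\|_{H^{-1}}\le2\exp\big(-2\ell/\sqrt{17K}\big)\|q\|_{H^{-1}}\le\eta\|f\|_{H^{-1}},$$

so the reply is valid.

A reply needs at most $2\ell+2\le8\sqrt K\ln(2/\eta)$ products with $A$ or $A^T$. Each of these needs one product with $M$ or $M^T$. The whole run thus involves at most $k-2$ products with $M$ or $M^T$. Let $h_1,h_2,\dots$ be their arguments, and append the vector $x_1-x_2$ formed from the output as the last member of this list.

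*Part (a).* Once $h_i$ is known, choose the unit vector $w_{i+1}$ orthogonal to $w_1,\dots,w_i$ and to $h_1,\dots,h_i$. This is possible because $2i<2k$. When the list ends, choose any remaining vectors $w_j$ orthogonal to their predecessors and to the whole list.

Then $w_j^Th_i=0$ whenever $j>i$. Hence $Mh_i$ and $M^Th_i$ depend only on $w_1,\dots,w_{i+1}$, and can be computed when they are needed. All replies are consistent with the final matrix. The list has at most $k-1$ members, so (5.1) holds.

*Part (b).* Take $w_j=e_j$ for all $j$. Each column of $M$ has at most one entry $+1$, at most one entry $-1$ and no other nonzero entries. Hence $M$ is totally unimodular, and so is $A$. Apart from zero columns, any tableau $T$ is $4k\times4k$, which gives $\bar\chi\le\sqrt{1+16k^2}\le5k$.

Call a vector $(x_1,x_2,x_3,x_4)$ *$i$-balanced* if $x_1-x_2$ and $x_3-x_4$ vanish beyond position $i$. Call a multiplier vector $(\pi_1,\pi_2)$ $i$-balanced if $\pi_1-\pi_2$ does so. Linear combinations and componentwise operations preserve this property. Multiplication by $A$ or $A^T$ takes an $i$-balanced vector to an $(i+1)$-balanced one.

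The data are $1$-balanced. A symmetric method that has seen only $i$-balanced vectors produces $i$-balanced queries and output. By induction, every vector formed before the $i$-th product is $i$-balanced. The output is therefore $(k-1)$-balanced, which gives (5.1). ∎

Taking $k=\lfloor\min\{n/8,1/(5\epsilon)\}\rfloor$ in part (a) gives the lower bound

$$\Omega\Big(\frac{\min\{n,1/\epsilon\}}{\sqrt K\,\log(2/\eta)}\Big)$$

in the setting of Theorem 3.3, with $\bar x=\bar z=0$ and $R=1$. For $\epsilon\le1/\chi$, taking $k=\lfloor\min\{n/8,\chi/5\}\rfloor$ in part (b) gives

$$\Omega\Big(\frac{\min\{n,\chi\}}{\sqrt K\,\log(2/\eta)}\Big)$$

for symmetric methods in the setting of Theorem 4.1. Both statements require $k\ge2$. The proof uses the bound on $H$ only through the normal matrix, so these bounds also hold if the restriction is instead $\operatorname{cond}(AH^{-1}A^T)\le K$.

**Corollary 5.1.** *(Totally unimodular problems.) Let $n\ge16$, $4\le K\le n$ and $\eta=n^{-C''}$, where $C''$ is a sufficiently large constant. Consider solvable problems with totally unimodular $A$ and $\|d\|,\|c\|\le1$. The worst-case number of $\eta$-accurate systems that the best symmetric method needs to find a $1/n$-solution lies between*

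$$\Omega\Big(\frac n{\sqrt K\log n}\Big)\quad\text{and}\quad O\Big(\frac{n\log^4n}{\sqrt K}\Big).$$

**Proof.** For the upper bound use Theorem 4.1 with $\chi=n$, and note that $\sqrt n\le n/\sqrt K$. For the lower bound use Theorem 5.1(b) with $k=\lfloor n/8\rfloor$. ∎
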